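# The Price of Model-Dependent Aggregation Weights in Asynchronous Federated Learning: A Tight Small-Step Error Floor for Convex PL Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—An asynchronous federated server mixes each upload into its global model, often with a weight computed from the models it has already seen. Such weights are correlated with the gradient noise. The convergence bound of Wu, Boban, and Dressler for their distance-based weight treats this noise as adversarial, and its error floor exceeds $(\phi^2+\sigma^2)/\mu$. We determine the worst-case cost of the correlation. We assume a smooth convex loss with Polyak–Łojasiewicz constant $\mu$, gradient dissimilarity at most $\phi$, and zero-mean noise bounded by $\sigma$. There are $N\ge2$ clients, each taking at least $h$ local steps per upload. Each weight is at most $\bar\alpha$ and is chosen before the upload is read. As the learning rate tends to zero, the worst-case floor over rules that forget old models in subexponential time is

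$$\Theta\left(\frac{\phi^2}{\mu}+\frac{\sigma^2}{\mu}\min\left\{1,\frac{\bar\alpha\log(1+\bar\alpha N)}{h}\right\}\right).$$

The underlying finite-time bounds allow arbitrary staleness and do not assume bounded gradients. For $\bar\alpha=1$ and $1\ll\log N\ll h$, we also find the leading constant. With two clients and $\bar\alpha\le1/4$, the distance-based weight itself attains the noise term for a suitable budget and martingale noise.

**Index Terms**—Asynchronous federated learning, adaptive aggregation weight, flexible local training, error floor, selection bias

## 1 Introduction

Devices in federated learning (FL) rarely finish their work at the same time. Asynchronous FL therefore lets the server absorb each model when it arrives, by taking a weighted average with the global model [2]. When devices also adapt their training time to link conditions, uploads differ in both age and progress, and the choice of weight becomes important.

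Wu, Boban, and Dressler [1] compute this weight from the number of local steps and from the distance that the global model has moved during the client's training. Their main result bounds the expected loss for smooth convex objectives that satisfy the Polyak–Łojasiewicz (PL) inequality. The non-vanishing part of the bound is at least $(\phi^2+\sigma^2)/\mu$. It also contains a uniform gradient bound and the error budget of the weight rule.

The term $\sigma^2/\mu$ decreases neither with a smaller learning rate $\gamma$ nor with longer local training. For stochastic gradient descent (SGD), the corresponding term is proportional to $\gamma$, and one might expect the same here. This turns out to be false. A weight that depends on earlier models can keep some noise and erase the rest, which turns zero-mean noise into drift. We show that this effect is nevertheless much weaker than adversarial noise, and we determine its order (Table 1).

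**TABLE 1:** Worst-case error floor as $\gamma\to0$, under the function and noise assumptions of Section 4.1, for $N\ge2$. The first two rows concern rules whose forgetting time $T$ (Section 3.3) satisfies $\gamma\log T\to0$.

| The weight may depend on | Floor |
|---|---|
| the schedule only (standard) | $\phi^2/(2\mu)$ |
| earlier uploads, as in [1] (**this paper**) | $\Theta\big(\phi^2/\mu+(\sigma^2/\mu)\min\{1,\bar\alpha\log(1+\bar\alpha N)/h\}\big)$ |
| the current upload as well | $(\phi+\sigma)^2/(2\mu)$ |

Our contributions, all under those assumptions, are the following.

1) We bound the loss, in expectation and with high probability, for every rule that chooses its weight before reading the upload. This covers the unchanged algorithm of [1]. The gradient bound and the budget term disappear. The new fact that we use about the clients is that mini-batch noise has mean zero.
2) We give a second bound whose floor does not involve the smoothness constant $L$, so that it remains useful up to $\gamma=1/L$.
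3) We construct rules that attain the small-step floor up to an absolute constant, for all $N\ge2$, $h$, and $\bar\alpha$. For two clients and $\bar\alpha\le1/4$, we prove a matching noise term for the rule of [1], with a suitably chosen budget and noise.

Section 2 reviews earlier work and Section 3 describes the system. Section 4 proves the upper bounds, Section 5 gives the matching scenarios, and Section 6 concludes.

## 2 Related Work

### 2.1 Weights Determined by the Schedule

FedAsync [2] attenuates an upload according to its staleness. For deterministic gradients, averaging delayed models converges linearly with a step size independent of the delays [3], [4]. We borrow the contraction argument of these papers for our transient term. If the weights are independent of the noise, combining it with the analysis of biased SGD [5] gives the floor $(\phi^2+\gamma L\sigma^2)/(2\mu)$.

Servers that add gradients, instead of mixing models, have sharp guarantees under arbitrary delays and computation speeds [6]–[8]. Client memory [9] or rescaled steps [10] can correct the bias of uneven participation. These methods change the update, and their coefficients do not depend on the sampled models. Their guarantees do not apply to the rule of [1].

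### 2.2 Weights Determined by the Models

Picky SGD [11] accepts a stale gradient according to a model distance. Its update is additive, so a later decision never rescales earlier noise. AsyncFedED [12] and KAFL [13] use the current upload to compute its weight. Such dependence is known to cause a bias independent of the step size in gradient clipping [14]. By contrast, the bias of FedAvg vanishes with the step size [15].

The rule of [1] lies between these cases. It does not read the current upload, but it does rescale past ones. We know of no earlier tight bound for this class.

### 2.3 Tools in the Proof of Convergence

Recursions for exponential moments are standard in the analysis of SGD [16], [17]. The scale $\sqrt{2\log N}$ is familiar from branching random walks, with and without selection [18], [19], and from adaptive data analysis [20]. These works suggested our approach.

Our second bound uses Moreau envelopes as Lyapunov functions, an idea from [21], and moves through time scales as in last-iterate analyses [22], [23]. The main new ingredient is the potential in Lemma 4.2, which handles fractional weights, their cap, and arbitrary staleness together.

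## 3 System Design

### 3.1 Learning Objective

Client $i\in[N]$ has a differentiable loss $f^i$ on $\mathbb R^d$. The global loss $F$ is a weighted average of the $f^i$ and has a minimizer $x_*$. We write

$$\mathcal E(x)=F(x)-F(x_*),\qquad D_0=\mathcal E(x_0),$$

where $x_0$ is deterministic.

### 3.2 Learning System

We use the protocol of [1]. Before upload $k$, the server holds $x_k$ and client $j$ is training from $x_{\tau_k^j}$, with $\tau_0^j=0$. The upload comes from client $i_k$, and we put $\tau_k=\tau_k^{i_k}$. Starting from $x_{\tau_k}$, this client has taken $h_k\ge h\ge1$ steps of the form

$$u^+=u-\gamma\big(\nabla f^{i_k}(u)+\xi\big),$$

where $\xi$ is the mini-batch noise. It uploads the result $y_k$. The server computes

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_ky_k,\qquad 0\le\alpha_k\le\bar\alpha,$$

where $\bar\alpha\in(0,1]$. It returns $x_{k+1}$ to that client, so $\tau_{k+1}^{i_k}=k+1$.

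Throughout, $0<\mu\le L$, $\gamma L\le1$, and $\gamma\mu<1$. Put

$$\beta=1-\gamma\mu,\qquad \bar h=\sum_{j=0}^{h-1}\beta^j=\frac{1-\beta^h}{\gamma\mu}.$$

The effective training length $\bar h$ lies between $\frac12\min\{h,1/(\gamma\mu)\}$ and $\min\{h,1/(\gamma\mu)\}$.

The *distance rule* of [1] is

$$\alpha_k=\min\left\{\bar\alpha,\frac{q_k}{\beta^{h_k}\|x_k-x_{\tau_k}\|^2}\right\},\qquad q_k=\exp(ae^{bk}+c), \tag{1}$$

with $a>0>b$. We call $q_k$ its budget.

### 3.3 Forgetting of Old Models

For $\eta\in(0,1)$ and $s\ge0$, set $\rho_{s,k}(\eta)=1$ for $k\le s$. For $k\ge s$, set

$$\rho_{s,k+1}(\eta)=(1-\alpha_k)\rho_{s,k}(\eta)+\alpha_k\eta^{h_k}\rho_{s,\tau_k}(\eta).$$

The server can compute these numbers. We abbreviate $\rho_k=\rho_{0,k}(\beta)$. The system has *forgetting time* $T$ if $\rho_{s,s+mT}(\beta)\le2^{-m}$ almost surely for all integers $s,m\ge0$.

For example, suppose that every client appears in any $S$ consecutive uploads, and that $1-\alpha_k(1-\beta^{h_k})\le Q<1$ for all $k$. Each new value of $\rho$ is then at most $Q$ times the largest value currently held by the server or a client. All held values are replaced within $S$ uploads. Hence

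$$\rho_{s,k}(\beta)\le Q^{\lfloor(k-s)/S\rfloor},$$

and $T=S\lceil1/(1-Q)\rceil$ is a forgetting time. Our finite-time bounds do not require a forgetting time.

## 4 Aggregation Weights and Convergence Analysis

### 4.1 Assumptions of Function Properties

**Assumption 4.1.** $F$ is convex and $L$-smooth, and $\|\nabla F(x)\|^2\ge2\mu\mathcal E(x)$ for all $x$.

**Assumption 4.2.** $\|\nabla f^i(x)-\nabla F(x)\|\le\phi$ for all $i$ and $x$.

Both are taken from [1]. The local losses need not be convex or have Lipschitz gradients. We drop the assumption $\|\nabla F\|\le G$, whose conflict with a global PL inequality is discussed in [24].

Let $\mathcal F_k$ be generated by the resource traces, the server's random seed, and the local runs behind uploads $0,\dots,k-1$.

**Assumption 4.3.** Every noise vector satisfies $\|\xi\|\le\sigma$. In the run behind upload $k$, it has mean zero given $\mathcal F_k$ and the earlier steps of that run.

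The norm bound is assumed in [1]. The zero mean holds when batches are drawn independently from the local data, although the proof in [1] does not use it.

**Assumption 4.4.** The rule is *predictable*: $i_k$, $h_k$, and $\alpha_k$ are $\mathcal F_k$-measurable.

In [1], the resource traces determine $i_k$ and $h_k$, and (1) does not involve $y_k$. That algorithm is therefore predictable, including its initial phase with constant weights.

For $\lambda>0$, write $\mathcal C_\lambda[Y]=\lambda^{-1}\log\mathbb Ee^{\lambda Y}$, where the expectation is conditional on the past. By Jensen's inequality, $\mathcal C_\lambda[Y]$ is nondecreasing in $\lambda$ and is at least the conditional mean of $Y$.

For $\eta\in(0,1)$, we call a convex function $V$ a *$(\lambda,\eta,B)$-certificate* if every local step satisfies

$$\mathcal C_\lambda[V(u^+)]\le\eta V(u)+(1-\eta)B.$$

**Lemma 4.1.** Let Assumptions 4.1–4.4 hold, with $\sigma>0$.

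(i) For every $\epsilon\in(0,1)$, the function $\mathcal E$ is a certificate with

$$\lambda=\frac{\epsilon}{\gamma\sigma^2},\qquad\eta=\beta,\qquad B=\frac1{2\mu}\left(\frac{\phi^2}{1-\epsilon}+\gamma L\sigma^2\right).$$

(ii) There is a certificate $V$ with

$$\lambda=\frac1{4\gamma\sigma^2},\qquad\eta=1-\frac{\gamma\mu}6,\qquad B=\frac{12\phi^2}\mu+48\gamma\sigma^2,$$

such that $0\le V\le\mathcal E\le V+8\gamma\sigma^2\log\frac3{\gamma\mu}$.

The proofs are in Appendices A.1 and A.2.

For any certificate, consecutive local iterates satisfy

$$\mathbb Ee^{\lambda(V(u^+)-B)}\le\mathbb Ee^{\lambda\eta(V(u)-B)}\le\big(\mathbb Ee^{\lambda(V(u)-B)}\big)^\eta,$$

with all expectations conditional on $\mathcal F_k$. Iterating over the run gives

$$\mathcal C_\lambda[V(y_k)]-B\le\eta^{h_k}\big(V(x_{\tau_k})-B\big). \tag{2}$$

### 4.2 Motivation of the Potential

With $Q_1=\max_{j\le k}\{1-\alpha_j(1-\beta^{h_j})\}$, Inequality 3 of [1] reads

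$$\mathbb E\mathcal E(x_{k+1})\le Q_1^{k+1}D_0+\sum_{j=0}^kQ_1^{k-j}\left\{\alpha_j\left[\frac{\beta^{h_j}G^2}2+\frac{\phi^2+\sigma^2}\mu\right]+\frac{(1+L)q_j}2\right\}. \tag{3}$$

The final bound in [1] is a relaxation of (3). Since $\alpha_j\ge1-Q_1$, the sum is at least $(1-Q_1^{k+1})(\phi^2+\sigma^2)/\mu$.

Two better baselines follow from standard arguments. First, smoothness and $\gamma L\le1$ give

$$\mathcal E(u^+)\le\mathcal E(u)-\tfrac\gamma2\|\nabla F(u)\|^2+\tfrac\gamma2(\phi+\sigma)^2.$$

The PL inequality, convexity, and induction then give, for any weights and on every sample path,

$$\mathcal E(x_k)\le\rho_kD_0+(1-\rho_k)\frac{(\phi+\sigma)^2}{2\mu}. \tag{4}$$

Second, suppose that the schedule and the weights are deterministic. We may then take expectations in the same induction. Lemma 4.1(i) with $\epsilon\to0$ gives

$$\mathbb E\mathcal E(x_k)\le\rho_kD_0+\frac{\phi^2+\gamma L\sigma^2}{2\mu}. \tag{5}$$

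Predictability is not enough for (5). The upload $y_k$ is carried into $x_{k+2}$ with coefficient $(1-\alpha_{k+1})\alpha_k$, and $\alpha_{k+1}$ may depend on $y_k$. In effect, the clients store $N$ copies of earlier global models. The server can create a copy by using weight zero, and can later use that copy to undo part of an update.

A useful potential must therefore not increase when a copy is made. It must also pay for the later use of each copy, and it must not gain from fluctuations. For $p>1$, define

$$\psi(X,Z)=\begin{cases}e^X,&X\ge Z,\\[2pt] \frac1pe^{pX-(p-1)Z}+\frac{p-1}pe^Z,&X<Z.\end{cases}$$

Here $X$ will measure the server's error and $Z$ the error of a stored copy. The function $\psi$ is continuously differentiable and has three properties.

- **(P1)** $e^X\le\psi(X,Z)\le e^{\max\{X,Z\}}$. The lower bound is the weighted AM–GM inequality.
- **(P2)** For fixed $Z$, it is a concave nondecreasing function of $w=e^{pX}$. Indeed, it equals $w^{1/p}$ for $w\ge e^{pZ}$ and follows the tangent line below that point.
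- **(P3)** $0\le\partial_X\psi\le e^X$ and $\frac{p-1}p(e^Z-e^X)_+\le\partial_Z\psi\le e^Z$. This follows by differentiation, since $pX-(p-1)Z\le X$ when $X\le Z$.

### 4.3 Proof of Convergence

Fix $p>1$ and put

$$\Lambda=\log\left(1+\frac p{p-1}\bar\alpha N\right).$$

**Lemma 4.2.** Let the rule be predictable and let $V$ be a $(\lambda,\eta,B)$-certificate. Fix $s\ge0$ and a constant $D$ such that $V(x_j)\le D$ almost surely for all $j\le s$. Define

$$X_k=\frac\lambda{p\bar\alpha}\big(V(x_k)-\rho_{s,k}(\eta)D-B\big)-\frac\Lambda{1-\eta^h}.$$

Then, for every integer $K\ge0$ and every $\delta\in(0,1]$,

$$\mathbb Ee^{X_{s+K}}\le1+\frac KN,\qquad \mathbb P\left(\max_{s\le k\le s+K}X_k>\log\frac{1+K/N}\delta\right)\le\delta.$$

*Proof.* Let

$$\Phi_k=\sum_{j=1}^N\psi\big(X_k,X_{\tau_k^j}\big).$$

By (P1), $\Phi_k\ge Ne^{X_k}$. Also $\Phi_s\le N$, because $X_j\le0$ for $j\le s$. We claim that

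$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+1\qquad(k\ge s). \tag{6}$$

Condition on $\mathcal F_k$. Write $i=i_k$, $\alpha=\alpha_k$, $X=X_k$, $Z_j=X_{\tau_k^j}$, and $Z=\max\{Z_i,0\}$.

*Step 1: removing the noise.* Convexity of $V$ and the recursion for $\rho$ give $X_{k+1}\le(1-\alpha)X+\alpha Y$, where

$$Y=\frac\lambda{p\bar\alpha}\big(V(y_k)-\eta^{h_k}\rho_{s,\tau_k}(\eta)D-B\big)-\frac\Lambda{1-\eta^h}.$$

By (2) and $h_k\ge h$,

$$\mathcal C_{p\bar\alpha}[Y]\le\eta^{h_k}Z_i-\frac{1-\eta^{h_k}}{1-\eta^h}\Lambda\le Z-\Lambda.$$

The weight $\alpha$ is $\mathcal F_k$-measurable and at most $\bar\alpha$. Hence

$$\mathbb E[e^{pX_{k+1}}\mid\mathcal F_k]\le e^{p\hat X},\qquad\hat X=(1-\alpha)X+\alpha(Z-\Lambda).$$

Client $i$ receives $x_{k+1}$, so $\Phi_{k+1}=e^{X_{k+1}}+\sum_{j\ne i}\psi(X_{k+1},Z_j)$. By (P2), this is a concave nondecreasing function of $e^{pX_{k+1}}$. Jensen's inequality, followed by (P3), gives

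$$\begin{aligned}\mathbb E[\Phi_{k+1}\mid\mathcal F_k]&\le e^{\hat X}+\sum_{j\ne i}\psi(\hat X,Z_j)\\&\le e^X+\sum_{j\ne i}\psi(X,Z_j)+N(e^{\hat X}-e^X)_+.\end{aligned} \tag{7}$$

*Step 2: the used copy pays for the increase.* We show that

$$N(e^{\hat X}-e^X)_+\le\psi(X,Z)-e^X. \tag{8}$$

If $Z\le X+\Lambda$, the left side is zero and (P1) applies. Otherwise, convexity of the exponential gives

$$e^{\hat X}-e^X\le\bar\alpha\big(e^{Z-\Lambda}-e^X\big).$$

For $z\ge X+\Lambda$, (P3) and the definition of $\Lambda$ give

$$\partial_Z\psi(X,z)\ge\tfrac{p-1}p(1-e^{-\Lambda})e^z=\bar\alpha Ne^{z-\Lambda}.$$

Integrate from $X+\Lambda$ to $Z$ and use $\psi(X,X+\Lambda)\ge e^X$. The result is $\psi(X,Z)-e^X\ge\bar\alpha N(e^{Z-\Lambda}-e^X)$, which proves (8).

*Step 3: conclusion.* By (P3), $\psi(X,Z)\le\psi(X,Z_i)+1$. Together with (7) and (8), this proves (6).

It follows that $\Phi_k+s+K-k$ is a nonnegative supermartingale for $s\le k\le s+K$, with initial value at most $N+K$. Taking expectations gives the first assertion. By Ville's maximal inequality, this supermartingale exceeds $(N+K)/\delta$ with probability at most $\delta$, which gives the second. ∎

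**Theorem 4.1.** Let Assumptions 4.1–4.4 hold, with $\gamma L\le1$ and $\gamma\mu<1$. For $p>1$, an integer $K\ge0$, and $\delta\in(0,1]$, put

$$\Gamma=\Gamma(K,\delta)=2p\bar\alpha\left[\frac{\log\big(1+\frac p{p-1}\bar\alpha N\big)}{\bar h}+\gamma\mu\log\frac{1+K/N}\delta\right].$$

Whatever the staleness, each of the following holds with probability at least $1-\delta$, simultaneously for all $k\le K$:

$$\mathcal E(x_k)\le\rho_kD_0+\frac{\big(\phi+\sigma\sqrt\Gamma\big)^2+\gamma L\sigma^2}{2\mu}, \tag{9}$$

$$\mathcal E(x_k)\le\rho_{0,k}\big(1-\tfrac{\gamma\mu}6\big)D_0+\frac{12(\phi^2+\sigma^2\Gamma)}\mu+56\gamma\sigma^2\log\frac3{\gamma\mu}. \tag{10}$$

At $k=K$, both also hold with expectations on the two sides and with $\Gamma=\Gamma(K,1)$.

*Proof.* We may assume $\phi,\sigma>0$, since the other cases follow by decreasing these bounds to zero. Apply Lemma 4.2 with $s=0$ and $D=D_0$. With probability at least $1-\delta$, for all $k\le K$,

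$$V(x_k)\le\rho_{0,k}(\eta)D_0+B+\frac{p\bar\alpha}\lambda\left[\frac\Lambda{1-\eta^h}+\log\frac{1+K/N}\delta\right]. \tag{11}$$

For the certificate in Lemma 4.1(i), we have $1-\eta^h=\gamma\mu\bar h$. The last two terms of (11) then sum to

$$\frac1{2\mu}\left[\frac{\phi^2}{1-\epsilon}+\frac{\sigma^2\Gamma}\epsilon+\gamma L\sigma^2\right].$$

Choosing $\epsilon=\sigma\sqrt\Gamma/(\phi+\sigma\sqrt\Gamma)$ gives (9).

For the certificate in Lemma 4.1(ii), we have $\eta\ge\beta$, so $1-\eta^h\ge\gamma\mu\bar h/6$. The last term of (11) is then at most $12\sigma^2\Gamma/\mu$. Comparing $V$ with $\mathcal E$ and using $\log3>1$ gives (10).

For the expectations, use $\mathbb EX_K\le\log\mathbb Ee^{X_K}\le\log(1+K/N)$ in place of the tail bound. ∎

A forgetting time removes the dependence on the horizon.

**Corollary 4.1.** In the setting of Theorem 4.1, suppose that the system has forgetting time $T$. Put $D=\max\{D_0,(\phi+\sigma)^2/(2\mu)\}$. For all integers $m\ge1$ and $k\ge mT$,

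$$\mathbb E\mathcal E(x_k)\le2^{-m}D+\frac{\big(\phi+\sigma\sqrt{\Gamma(mT,1)}\big)^2+\gamma L\sigma^2}{2\mu}.$$

If $\gamma\to0$ and $\gamma\log T\to0$, with the other parameters fixed, then for every $p>1$,

$$\limsup_{\gamma\to0}\limsup_{k\to\infty}\mathbb E\mathcal E(x_k)\le\frac1{2\mu}\left(\phi+\sigma\min\left\{1,\sqrt{\frac{2p\bar\alpha\log(1+\frac p{p-1}\bar\alpha N)}h}\right\}\right)^2. \tag{12}$$

*Proof.* By (4), $\mathcal E(x_j)\le D$ for all $j$. Repeat the proof of (9) in expectation, with $s=k-mT$. For (12), take $m=\lceil1/\gamma\rceil$ and note that $\bar h\to h$. The entry $1$ in the minimum comes from (4), because $\rho_k\le\rho_{k-mT,k}(\beta)\le2^{-m}$. ∎

Taking $p=2$ gives the upper bound in the middle row of Table 1. As an illustration, let $\bar\alpha=1/4$, the cap used in [1], and let $N=20$ and $\bar h=300$. The first term of $\Gamma$ is then about $0.008$, whereas (4) corresponds to a factor of $1$.

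The distance rule has a forgetting time whenever the minimizer is unique and every client appears in any $S$ consecutive uploads. Indeed, (4) confines the iterates to a sublevel set of finite diameter $R$, so $\alpha_k\ge\min\{\bar\alpha,e^c/R^2\}$, and Section 3.3 applies.

**Remark 4.1.** Our transient $\rho_kD_0$ depends on staleness. Bound (3) avoids this by paying the terms in $G$ and $q_j$. If that trade is preferred, $G$ is still unnecessary. Smoothness and $\|\nabla F\|^2\le2L\mathcal E$ give, for every $\omega>0$,

$$\mathcal E(x_{\tau_k})\le(1+\omega)\mathcal E(x_k)+\tfrac L2(1+1/\omega)\|x_k-x_{\tau_k}\|^2.$$

Take $\omega=\gamma\mu\bar h/2$ and put $\kappa_k=\alpha_k(1-\beta^{h_k})$. By convexity and (2) with $\epsilon\to0$, rule (1) satisfies

$$\mathbb E[\mathcal E(x_{k+1})\mid\mathcal F_k]\le\left(1-\frac{\kappa_k}2\right)\mathcal E(x_k)+\kappa_k\frac{\phi^2+\gamma L\sigma^2}{2\mu}+\frac{3Lq_k}{2\gamma\mu\bar h}.$$

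## 5 Worst-Case Scenarios

### 5.1 Scenarios

#### 5.1.1 Data Distribution

The model is one-dimensional, and a sample $v$ has loss $\mu x^2/2-vx$. Client $i$ draws $v=\varphi_i\pm\sigma$ with independent fair signs. We require $\sum_i\varphi_i=0$ and $|\varphi_i|\le\phi$. With equal client weights, $F(x)=\mu x^2/2$ and Assumptions 4.1–4.3 hold. A run of $h$ steps from $z$ returns

$$\beta^hz+\gamma\bar h\varphi_i+\gamma\sigma\zeta,\qquad\zeta=\sum_{j=0}^{h-1}\beta^j\varepsilon_j,$$

where the $\varepsilon_j$ are independent fair signs.

#### 5.1.2 Schedule and Weight Rule

Clients upload in round-robin order, always after $h$ steps. A *cycle* consists of two rounds. In the first round all weights are zero, so every client receives the current model $z$.

In the second round, $nm$ *active* clients with a common value $\varphi_i=\varphi$ are divided, in order of arrival, into $n$ blocks of size $m$. The other clients get weight zero. Let $\zeta_1,\dots,\zeta_{nm}$ be the noise sums of the active clients, and put

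$$r=(1-\bar\alpha)^m,\qquad R_l=\bar\alpha\sum_{i=1}^m(1-\bar\alpha)^{m-i}\zeta_{(l-1)m+i},$$

with $0^0=1$. The $R_l$ are independent, identically distributed, and centered.

Fix a threshold $t\ge0$. Let $\nu$ be the first $l$ with $R_l\ge t$, or $n$ if there is none. The server uses weight $\bar\alpha$ in blocks $1,\dots,\nu$ and weight zero afterwards. The weights in a block depend only on earlier blocks, so the rule is predictable.

A complete cycle multiplies the server's value of $\rho$ by at most $1-\bar\alpha\gamma\mu\bar h$. Within a cycle, that value never exceeds its value at the start. Hence

$$T=4N\lceil1/(\bar\alpha\gamma\mu\bar h)\rceil$$

is a forgetting time, and $\gamma\log T\to0$ as $\gamma\to0$.

### 5.2 Results

**Theorem 5.1.** There is an absolute constant $c_0>0$ with the following property. For all $N\ge2$, $h\ge1$, $\bar\alpha\in(0,1]$, $\phi,\sigma\ge0$, and $\gamma\mu<1$, one of these scenarios satisfies

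$$\limsup_{k\to\infty}\mathbb E\mathcal E(x_k)\ge\frac{c_0}\mu\left(\phi^2+\sigma^2\min\left\{1,\frac{\bar\alpha\log(1+\bar\alpha N)}{\bar h}\right\}\right). \tag{13}$$

If $\bar\alpha=1$, $\gamma\mu\le h^{-2}$, $N\to\infty$, and $\log N=o(h)$, then the right side can be replaced by

$$\frac1{2\mu}\left(\phi+(1-o(1))\,\sigma\sqrt{\frac{2\log N}h}\right)^2. \tag{14}$$

*Proof.* Put $W=1-r^\nu$ and $U=\sum_{l\le\nu}r^{\nu-l}R_l$. One cycle maps $z$ to

$$z^+=(1-\gamma\mu\bar hW)z+\gamma\bar h\varphi W+\gamma\sigma U.$$

The pair $(W,U)$ is independent of $z$. Along the ends of cycles, therefore,

$$\mathbb Ez\longrightarrow\frac1\mu\left(\varphi+\frac{\sigma\,\mathbb EU}{\bar h\,\mathbb EW}\right),\qquad\text{and}\qquad\mathbb E\mathcal E(z)\ge\frac\mu2(\mathbb Ez)^2. \tag{15}$$

Let $P=\mathbb P(R_1\ge t)$ and $A=\mathbb E[R_1;R_1\ge t]\ge tP$. Fix $l<n$ and condition on $\nu\ge l$. If $R_l\ge t$, its coefficient in $U$ is one. Otherwise its coefficient is at most $r$ and depends only on later blocks. Since $\mathbb E[R_l;R_l<t]=-A$, block $l$ contributes at least $(1-r)A\,\mathbb P(\nu\ge l)$ to $\mathbb EU$. Block $n$ contributes zero. Summing over the blocks gives

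$$\mathbb EU\ge(1-r)\,t\,\big(1-(1-P)^{n-1}\big). \tag{16}$$

For the noise term, take every $\varphi_i=0$. Appendix A.3 chooses $m$, $n$, and $t$ so that (16) gives

$$\left(\frac{\mathbb EU}{\bar h\,\mathbb EW}\right)^2\ge c_1\min\left\{1,\frac{\bar\alpha\log(1+\bar\alpha N)}{\bar h}\right\} \tag{17}$$

for an absolute constant $c_1>0$.

For the heterogeneity term, give $\lfloor N/2\rfloor$ clients the value $\phi$, equally many the value $-\phi$, and any remaining client the value zero. Take $m=n=1$ and $\varphi=\phi$. Then $\mathbb EU=0$, and (15) gives $\phi^2/(2\mu)$. The larger of the two lower bounds proves (13).

For (14), use the latter data with $\varphi=\phi$, $m=1$, and $n=\lfloor N/2\rfloor$. Then $r=0$ and $W=1$. Moreover, $R_1$ differs from a sum of $h$ fair signs by at most $\gamma\mu h^2\le1$.

By Cramér's moderate deviation theorem [25], such a sum exceeds $v\sqrt h$ with probability $\exp(-(1+o(1))v^2/2)$ when $v\to\infty$ and $v=o(\sqrt h)$. Fix $\omega\in(0,1)$ and take $t=(1-\omega)\sqrt{2h\log N}$. Then $P=N^{-(1-\omega)^2+o(1)}$, so $(1-P)^{n-1}\to0$. Apply (15), (16), and $\bar h\le h$, and let $\omega\to0$. ∎

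Thus (12) is tight up to an absolute constant for all $N\ge2$, $h$, and $\bar\alpha$. In the regime of (14), taking $p=1+1/\log N$ in (12) shows that the leading constant is exact.

The rule above was designed to be harmful. The same effect occurs for the distance rule.

**Theorem 5.2.** Let $N=2$, $\phi=0$, $\sigma>0$, $\bar\alpha\le1/4$, $h\ge1$, $\gamma\mu<1$, and $a>0>b$. Let both clients have loss $\mu x^2/2$ and upload alternately after $h$ steps. There are a budget parameter $c$ and a noise process satisfying Assumption 4.3 for which rule (1) gives

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\mathcal E(x_k)\ge c_2\frac{\bar\alpha^2\sigma^2}{\mu\bar h},$$

where $c_2>0$ is an absolute constant. For $h=1$, the noise is independent and identically distributed. For $h>1$, it may depend on the step index and on earlier steps of the same run.

The proof is in Appendix A.4. As $\gamma\to0$, this matches the order of (12) at $N=2$. In particular, (5) is false for the distance rule.

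**Remark 5.1.** Neither predictability nor some dependence on $K$ or $T$ can be dropped. Use the cycles above with one active client and $\varphi=\phi$.

If the server may read the upload, it can accept only runs whose signs are all positive. The model then converges to $(\phi+\sigma)/\mu$, which attains the floor in (4).

A predictable server can instead accept every run of that client until the model exceeds $(1-\omega)(\phi+\sigma)/\mu$, and use weight zero from then on. For every $\omega\in(0,1)$ this happens almost surely, because arbitrarily long streaks of positive signs occur.

## 6 Conclusion

We studied asynchronous model mixing with predictable weights, for smooth convex PL losses with bounded dissimilarity and bounded zero-mean noise. For small learning rates and subexponential forgetting times, the worst-case noise floor has order $(\sigma^2/\mu)\min\{1,\bar\alpha\log(1+\bar\alpha N)/h\}$. The upper bound applies to the algorithm of [1] without modification. It shows that longer local training and a smaller weight cap both reduce a bias that a smaller learning rate cannot remove.

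Three questions remain open. We have not shown that the remainder terms that vanish with $\gamma$ are optimal. We have not found the leading constant for $\bar\alpha<1$. Finally, our lower bound with growing $N$ uses a different rule from (1), so the distance rule may depend more mildly on the number of clients.

## Appendix A: Details of the Proofs

In A.1 and A.2, put $\mathbf e=\nabla f^{i_k}(u)-\nabla F(u)$, so that $\|\mathbf e\|\le\phi$. For any vector $w$ known before the step, Hoeffding's lemma gives

$$\mathcal C_\lambda[\gamma\langle w,\xi\rangle]\le\tfrac12\lambda\gamma^2\sigma^2\|w\|^2. \tag{18}$$

### A.1 Proof of Lemma 4.1(i)

Let $g=\nabla F(u)$ and $\theta=\gamma L\le1$. By smoothness,

$$\begin{aligned}\frac{\mathcal E(u^+)-\mathcal E(u)}\gamma\le{}&-\left(1-\tfrac\theta2\right)\|g\|^2-(1-\theta)\langle g,\mathbf e\rangle\\&+\tfrac\theta2(\phi^2+\sigma^2)+\langle\theta\mathbf e-(1-\theta)g,\xi\rangle.\end{aligned}$$

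Apply (18) with $\lambda=\epsilon/(\gamma\sigma^2)$, and use

$$\|\theta\mathbf e-(1-\theta)g\|^2\le\theta\phi^2+(1-\theta)\|g\|^2,\qquad-\langle g,\mathbf e\rangle\le\frac{1-\epsilon}2\|g\|^2+\frac{\phi^2}{2(1-\epsilon)}.$$

This gives

$$\mathcal C_\lambda[\mathcal E(u^+)]\le\mathcal E(u)-\frac\gamma2\|g\|^2+\frac{\gamma\phi^2}2\left[\frac{1-\theta}{1-\epsilon}+\theta(1+\epsilon)\right]+\frac{\gamma\theta\sigma^2}2.$$

The bracket is at most $1/(1-\epsilon)$. The PL inequality finishes the proof. ∎

### A.2 Proof of Lemma 4.1(ii)

Let $J=\lfloor1/(\gamma\mu)\rfloor\ge1$ and $t_j=j\gamma/2$. Define $M_0=\mathcal E$ and

$$M_j(v)=\min_w\left\{\mathcal E(w)+\frac{\|v-w\|^2}{2t_j}\right\}\qquad(j\ge1).$$

These Moreau envelopes are convex, nonnegative, and nonincreasing in $j$. We use two standard facts [26].

First, since $F$ is convex and $L$-smooth and $\gamma\le1/L$,

$$\langle\nabla F(u)-\nabla F(w),u-w\rangle\ge\gamma\|\nabla F(u)-\nabla F(w)\|^2. \tag{19}$$

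Second, every $v$ can be written uniquely as $v=w+t_jg$ with $g=\nabla F(w)$, and then

$$\nabla M_j(v)=g,\qquad M_j(v)=\mathcal E(w)+\tfrac{t_j}2\|g\|^2.$$

Together with (19), this shows that $\nabla M_j$ is $1/(t_j+\gamma)$-Lipschitz.

*One envelope.* Fix $0\le j\le J$. Take $v=u-\gamma\nabla F(u)$, with $w$ and $g$ as above. Then $u-w=\gamma\nabla F(u)+t_jg$, and (19) reduces to $\langle\nabla F(u),g\rangle\ge\|g\|^2$. Bounding $\mathcal E$ below by its tangent at $w$ gives

$$\begin{aligned}M_{j+1}(u)&\ge\mathcal E(w)+\langle g,u-w\rangle-\tfrac{t_{j+1}}2\|g\|^2\\&\ge M_j(v)+\tfrac{3\gamma}4\|g\|^2=:A.\end{aligned}$$

The PL inequality, $t_j\le1/(2\mu)$, and $\gamma\le1/\mu$ give $A\le\frac3{2\mu}\|g\|^2$. With $\eta=1-\gamma\mu/6$, it follows that

$$M_j(v)+\tfrac\gamma2\|g\|^2=A-\tfrac\gamma4\|g\|^2\le\eta A\le\eta M_{j+1}(u). \tag{20}$$

Now $u^+=v-\gamma(\mathbf e+\xi)$. Put $\theta_j=\gamma/(t_j+\gamma)=2/(j+2)\le1$. Smoothness of $M_j$ gives

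$$M_j(u^+)\le M_j(v)+\gamma\left[\phi\|g\|+\tfrac{\theta_j}2(\phi^2+\sigma^2)+\langle\theta_j\mathbf e-g,\xi\rangle\right].$$

With $\lambda=1/(4\gamma\sigma^2)$, (18) bounds the contribution of the last term by $\frac\gamma4(\|g\|^2+\phi^2)$. Also $\phi\|g\|\le\|g\|^2/4+\phi^2$. Using (20), we obtain

$$\mathcal C_\lambda[M_j(u^+)]\le\eta M_{j+1}(u)+2\gamma\phi^2+\frac{\gamma\sigma^2}{j+2}.$$

Since $e^{1/(4(j+2))}\le(j+2)/(j+1)$,

$$\mathbb Ee^{\lambda M_j(u^+)}\le e^{2\lambda\gamma\phi^2}\,\frac{j+2}{j+1}\,e^{\lambda\eta M_{j+1}(u)}. \tag{21}$$

*Combining the envelopes.* Let $\pi_0,\dots,\pi_J$ be probabilities proportional to $1,2,\dots,J,(J+1)^2$. Define

$$V=\frac1\lambda\log\sum_{j=0}^J\pi_je^{\lambda M_j}.$$

This function is convex, and $0\le V\le\mathcal E$. The normalizing constant of $\pi$ is at most $\frac32(J+1)^2\le(3/(\gamma\mu))^2$. Keeping only the term $j=0$ therefore gives $\mathcal E\le V+8\gamma\sigma^2\log\frac3{\gamma\mu}$.

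Sum (21) with weights $\pi_j$ and use $M_{J+1}\le M_J$. Before normalization, the resulting coefficient of $e^{\lambda\eta M_j(u)}$ is $j+1$ for $1\le j<J$, and it is $(J+1)(J+3)$ for $j=J$. Hence

$$\begin{aligned}\mathbb Ee^{\lambda V(u^+)}&\le e^{2\lambda\gamma\phi^2}\left(1+\frac2{J+1}\right)\sum_{j=0}^J\pi_je^{\lambda\eta M_j(u)}\\&\le\exp\big(2\lambda\gamma\phi^2+2\gamma\mu+\lambda\eta V(u)\big).\end{aligned}$$

The last step uses $J+1>1/(\gamma\mu)$ and concavity of $x\mapsto x^\eta$. Finally, $2\gamma\phi^2+2\gamma\mu/\lambda=(1-\eta)B$ for the stated $B$. ∎

### A.3 Proof of Inequality (17)

A weighted sum $Y$ of independent fair signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality and symmetry give

$$\mathbb P\left(Y\ge\tfrac12\sqrt{\mathbb EY^2}\right)\ge\tfrac3{32}>e^{-3}. \tag{22}$$

*Case $\bar\alpha N\le100$.* Take $n=2$, $m=\lfloor N/2\rfloor$, and $t=\frac12\sqrt{\mathbb ER_1^2}$. Since $W\le2(1-r)$, (16) and (22) give $\mathbb EU/\mathbb EW\ge3t/64$. Moreover, $\sum_{j<h}\beta^{2j}\ge\bar h/2$, so

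$$\mathbb ER_1^2=\frac{\bar\alpha(1-r^2)}{2-\bar\alpha}\sum_{j<h}\beta^{2j}\ge\frac{\bar\alpha\bar h}4\big(1-e^{-\bar\alpha N/2}\big).$$

In this range, the last factor is at least an absolute constant times $\log(1+\bar\alpha N)$. This proves (17).

*Case $\bar\alpha N>100$.* Take $m=\lceil1/\bar\alpha\rceil$ and $n=\lfloor N/m\rfloor$. Then $r\le1/e$ and $n-1\ge\bar\alpha N/4>e^3$.

The signs in $R_1$ have coefficients $\bar\alpha(1-\bar\alpha)^i\beta^j$, for $0\le i<m$ and $0\le j<h$. By Bernoulli's inequality, those with $i<1/(2\bar\alpha)$ and $j<\bar h/2$ are at least $\bar\alpha/4$. Their number $M$ is at least $\bar h/(4\bar\alpha)$. Put

$$\ell=\min\left\{M,\left\lfloor\tfrac13\log(n-1)\right\rfloor\right\}\ge1.$$

Partition all the signs into $\ell$ groups, each containing at least $M/(2\ell)$ of these large coefficients. Applying (22) to each group shows that $P\ge e^{-3\ell}\ge1/(n-1)$ for the threshold

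$$t=\bar\alpha\sqrt{M\ell/128}.$$

By (16) and $W\le1$, we have $\mathbb EU/\mathbb EW\ge(1-1/e)^2t$. The lower bounds on $M$ and $n-1$ show that $t^2$ is at least an absolute constant times $\min\{\bar h^2,\bar\alpha\bar h\log(1+\bar\alpha N)\}$. This proves (17). ∎

### A.4 Proof of Theorem 5.2

*The noise.* Let $n=\lceil\bar h/2\rceil$. We first construct a martingale that starts at zero and has at most $n$ increments, each bounded by one. Its terminal value will be at least $-s_0$ surely, and will equal $57s_0$ with probability at least $1/116$. Here $s_0\ge\sqrt n/5000$.

If $n<82^2$, take a single step, equal to $1$ with probability $1/58$ and to $-1/57$ otherwise. Put $s_0=1/57$.

If $n\ge82^2$, put $s_0=\lfloor\sqrt n/82\rfloor$. Stop a simple random walk when it reaches $-s_0$ or $57s_0$, or at time $n$. Without the time limit, it exits at the top with probability $1/58$, and its mean exit time is $57s_0^2$. By Markov's inequality, the time limit removes probability at most $57/82^2<1/116$.

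In the last $n$ steps of a run, the noise enters the upload with a coefficient of magnitude at least $\gamma/2$. Noise satisfying Assumption 4.3 can therefore reproduce this martingale, scaled by $\gamma\sigma/2$. We use an independent copy in each run. With $s=\gamma\sigma s_0/2$, the uploads for $k\ge1$ are

$$y_k=\beta^hx_{k-1}+\zeta_k,\qquad\mathbb E\zeta_k=0,\quad\zeta_k\ge-s,\quad\mathbb P(\zeta_k\ge57s)\ge\tfrac1{116},$$

where $\zeta_k$ is independent of $\mathcal F_k$.

*The recursion.* Put $\Delta=2\bar\alpha s$ and choose $e^c=\bar\alpha\beta^h\Delta^2$. Write $d_k=x_k-x_{k-1}$ and $\kappa=\gamma\mu\bar h$. Rule (1) gives

$$\alpha_k=\bar\alpha\min\{1,\Delta_k^2/d_k^2\},\qquad d_{k+1}=\alpha_k(\zeta_k-d_k-\kappa x_{k-1}), \tag{23}$$

where $\Delta_k^2=q_k/(\bar\alpha\beta^h)$. For all large $k$, we have $\Delta\le\Delta_k\le2\Delta$.

The iterates are bounded by (4). Choose a sequence of horizons that attains the lower limit in the theorem. Pass to a subsequence along which the finitely many time averages below converge. Write $\langle\cdot\rangle$ for the limiting time average of an expectation, and put $\omega=\kappa\langle|x_k|\rangle$.

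*Large moves are rare if $\omega$ is small.* Telescoping gives $\langle d_k\rangle=0$, and predictability gives $\langle\alpha_k\zeta_k\rangle=0$. By (23),

$$\big\langle(1-\alpha_k/\bar\alpha)d_k\big\rangle=\frac\kappa{\bar\alpha}\langle\alpha_kx_{k-1}\rangle\le\omega.$$

The quantity averaged on the left equals $d_k-\Delta_k^2/d_k$ when $|d_k|>\Delta_k$, and is zero otherwise. It is therefore at least $(d_k-2\Delta)_+-2(-d_k-\Delta)_+$.

Next, $\alpha_k|d_k|\le\bar\alpha\Delta_k\le\Delta/2$ and $\alpha_k\zeta_k\ge-\Delta/2$. Thus (23) gives $(-d_{k+1}-\Delta)_+\le\kappa|x_{k-1}|/4$. Consequently,

$$\langle(-d_k-\Delta)_+\rangle\le\omega/4,\qquad\langle(d_k-2\Delta)_+\rangle\le3\omega/2.$$

Markov's inequality now gives

$$\big\langle\mathbf 1\{|d_k|>3\Delta\}\big\rangle\le2\omega/\Delta. \tag{24}$$

*Large moves must occur.* By (24) and Markov's inequality, the event $\{|d_k|\le3\Delta,\ \kappa|x_{k-1}|\le\Delta\}$ has average probability at least $1-3\omega/\Delta$. On this event, $\alpha_k\ge\bar\alpha/9$. If also $\zeta_k\ge57s$, then $\Delta\le s/2$ gives

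$$d_{k+1}\ge\frac{\bar\alpha}9(57s-4\Delta)\ge\frac{55}{18}\Delta>3\Delta.$$

Comparing with (24), we get $2\omega/\Delta\ge(1-3\omega/\Delta)/116$, so $\omega\ge\Delta/235$. By Jensen's inequality,

$$\langle\mathcal E(x_k)\rangle\ge\frac\mu2\left(\frac\omega\kappa\right)^2\ge\frac{\bar\alpha^2\sigma^2s_0^2}{2\cdot235^2\,\mu\bar h^2}.$$

Since $s_0^2\ge\bar h/(2\cdot5000^2)$, the theorem follows. ∎
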